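# The Exact Price of the Bottleneck Equation

Claude

*Autonomous unpublished manuscript*

*Abstract*—The bottleneck equation prescribes the posterior mean as reconstruction point. Among the additive divergences that satisfy data processing, only multiples of information divergence make this choice optimal. For every divergence in this class, on positive distributions over finite alphabets, we determine the exact factor that the posterior mean can lose. When this factor is finite, one family of examples approaches it at every fixed rate. Among the normalized divergences in the class that lose at most a factor $C$, the pointwise maximum is information divergence and the pointwise infimum is a geometric mixture of the Rényi divergences of orders $1/2,2/3,3/4,\dots$. The uniqueness of information divergence is therefore stable, with sharp error of order $\varepsilon\log(1/\varepsilon)$ at each pair of distinct distributions, where $\varepsilon=1-1/C$. For $f$-divergences with $f$ differentiable at 1, a factor $C>1$ permits $f(z)$ to grow like $z\exp\sqrt{2\log C\,\log z}$, and the constant in the exponent cannot be increased.

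## I. INTRODUCTION

Harremoës and Tishby [1] treated the information bottleneck [2] as a rate distortion problem and asked which divergence should measure the distortion. Their requirements include additivity, data processing and the bottleneck equation, which says that the best reconstruction of a cluster is its mean. Together these single out information divergence. Here we ask how far that conclusion survives if the mean only has to be nearly best.

Alphabets are finite and logarithms are natural. The arguments of a divergence measure are strictly positive distributions. A *divergence measure* $d$ assigns a number $d(P,Q)\in[0,\infty)$ to each pair on each alphabet, with $d(P,P)=0$. It is *additive* if
$$d(P_1\times P_2,Q_1\times Q_2)=d(P_1,Q_1)+d(P_2,Q_2).$$
It is *monotone* if it cannot increase when the same Markov kernel is applied to both arguments. Information divergence is denoted $D(P\|Q)$.

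The *price* $\Gamma(d)$ is the smallest $C\ge1$ such that
$$\sum_j s_j\,d(P_j,\bar P)\le C\sum_j s_j\,d(P_j,Q) \tag{1}$$
for all alphabets, all finite mixtures $\bar P=\sum_j s_jP_j$ and all $Q$. If no such $C$ exists, the price is infinite. The case $C=1$ is inequality (6) of [1].

The price has an operational meaning. Let $\Phi(x)$ be the distribution of $Y$ given $X=x$. Let $\Delta(R)$ be the infimum of $E[d(\Phi(X),i(\hat X))]$ over reconstruction maps $i$ and Markov chains $\hat X\to X\to Y$ with $I(X;\hat X)\le R$. Let $\Delta^*(R)$ be the same infimum when $i(\hat x)$ is required to be $P_{Y|\hat X=\hat x}$. Applying (1) to each cluster gives
$$\Delta(R)\le\Delta^*(R)\le\Gamma(d)\,\Delta(R). \tag{2}$$

Price one is well understood. Under regularity conditions it characterizes Bregman divergences [3]. An $f$-divergence that is also a Bregman divergence is proportional to information divergence [1], [4], [5]. So is a Bregman divergence that respects sufficiency on three or more letters [5], [6]. Mu, Pomatto, Strack and Tamuz [7] showed that additive monotone divergences are integrals of Rényi divergences, and we shall use their theorem.

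The minimum over $Q$ of the sum on the right of (1) is also classical. It is Csiszár's informativity for an $f$-divergence [8], and the Augustin information for a Rényi divergence [9]. The contribution here is the exact worst-case comparison with the left side for every additive monotone divergence (Theorems 2 and 4), and the resulting optimal stability bound (Theorem 6 and Corollary 7). Theorems 8 and 9 describe what happens when the other requirements are relaxed.

## II. ADDITIVITY AND DATA PROCESSING

The Rényi divergence of order $\alpha$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_y p_y^\alpha q_y^{1-\alpha},$$
extended by continuity to $\alpha=1$ and $\alpha=\infty$. It is nondecreasing in $\alpha$ and jointly convex for $\alpha\le1$. For $0<\alpha<1$ it satisfies $D_\alpha(Q\|P)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(P\|Q)$. See [10] for these facts.

Call a pair of measures on a Polish space *bounded* if its log-likelihood ratio is bounded. Theorem 2 of [7] concerns additive monotone divergences that are defined for pairs on Polish spaces and are finite on bounded pairs. It states that on bounded pairs
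$$d(P,Q)=\int D_\alpha(P\|Q)\,m_0(d\alpha)+\int D_\alpha(Q\|P)\,m_1(d\alpha) \tag{3}$$
for finite measures $m_0,m_1$ on $[1/2,\infty]$. We first check that finite alphabets suffice. For pairs $E,E'$, write $E\preceq E'$ if a Markov kernel maps $E'$ to $E$.

*Lemma 1:* Every additive monotone divergence measure has the form (3).

*Proof:* Let $B_\eta$ be the pair consisting of $(e^\eta,1)/(1+e^\eta)$ and $(1,e^\eta)/(1+e^\eta)$. If $|\log dP/dQ|\le\eta$, then $(P,Q)\preceq B_\eta$, by the kernel with rows $(e^\eta P-Q)/(e^\eta-1)$ and $(e^\eta Q-P)/(e^\eta-1)$. This observation is familiar from differential privacy [11]. In particular, $k\,d(B_{1/k})\le d(B_1)$.

For a bounded pair $E$, let $d_-(E)$ be the supremum of $d$ over finite pairs below $E$, and let $d_+(E)$ be the infimum over finite pairs above $E$. Then $d_-\le d_+$, the function $d_-$ is superadditive, and $d_+$ is subadditive.

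Let $E_k$ be obtained from $E$ by quantizing the log-likelihood ratio in steps of $1/k$. The conditional pair in each cell lies below $B_{1/k}$. Thus $E_k\preceq E\preceq E_k\times B_{1/k}$, and
$$d_+(E)\le d_-(E)+d(B_1)/k.$$
Hence $d_-=d_+$ is a finite, additive and monotone extension of $d$ to bounded pairs. Give unbounded pairs the value $\infty$ and apply [7]. ■

Orders up to one are best parametrized by $\lambda=\alpha/(1-\alpha)$. Put $K_\lambda=D_{\lambda/(1+\lambda)}$, with $K_0=0$ and $K_\infty=D$. For finite $\lambda$, the variational formula [10, Thm. 30] reads
$$K_\lambda(P,Q)=\min_V\,\big[\lambda D(V\|P)+D(V\|Q)\big], \tag{4}$$
where $V$ may have zeros. Thus $\lambda\mapsto K_\lambda(P,Q)$ is concave, nondecreasing and bounded, and it tends to $0$ as $\lambda\to0$. Its negative second derivative is a measure $\kappa_{P,Q}$ on $(0,\infty)$ with
$$K_\lambda(P,Q)=\int\min(\lambda,t)\,\kappa_{P,Q}(dt),\qquad 0\le\lambda\le\infty. \tag{5}$$

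For a nonzero finite measure $\mu$ on $(0,\infty]$ with total mass $|\mu|$, define
$$d_\mu=\int K_\lambda\,\mu(d\lambda),\qquad F_\mu(t)=\int\min(\lambda,t)\,\mu(d\lambda).$$
Then $F_\mu$ is concave and
$$d_\mu(P,Q)=\int F_\mu(t)\,\kappa_{P,Q}(dt). \tag{6}$$

Write $[a]$ for the binary distribution $(a,1-a)$. Dominated convergence gives
$$F_\mu(t)=\lim_{\ell\to\infty}\frac{d_\mu([e^{-\ell}],[1-e^{-t\ell}])}{\ell},\qquad |\mu|\log2=\lim_{\eta\to0}d_\mu([\eta],[1/2]). \tag{7}$$
So both quantities can be read off from the divergence on two letters.

## III. FINITENESS OF THE PRICE

Most of the divergences in (3) are ruled out by binary examples.

*Theorem 2:* Let $d$ be nonzero, additive and monotone. Suppose that (1) holds with a finite $C$ for all mixtures of two binary distributions. Then $d=d_\mu$ for a finite measure $\mu$ on $(0,\infty]$.

*Proof:* Take any representation (3), and let $w$ be the total mass of $m_0+m_1$. For $1<\alpha<\infty$, keeping only the first letter gives
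$$D_\alpha([a]\|[b])\ge\frac{\alpha}{\alpha-1}\log a-\log b. \tag{8}$$

*Reversed orders above one.* Suppose $c=m_1([\alpha,\infty])>0$ for some $\alpha\in(1,\infty)$. Take $P_1=[1/2]$ and $P_2=Q=[\eta]$, with weights $s$ and $1-s$ and with $\eta<1/2$.

The sum on the right of (1) is at most $sw\log(1/\eta)$. The first coordinate of $\bar P$ is at least $s/2$, so by (8) the left side is at least
$$(1-s)\,c\,\Big(\log\frac1\eta+\frac\alpha{\alpha-1}\log\frac s2\Big).$$
Letting $\eta\to0$ gives $(1-s)c\le Csw$, which is false for small $s$. Hence $m_1$ is supported on $[1/2,1]$.

*Forward orders above one.* Suppose the largest point $\alpha^*$ of the support of $m_0$ exceeds 1, where $\alpha^*=\infty$ is allowed. Choose $u$ and then $v$ such that
$$1-\frac1{\alpha^*}<u<\alpha^*-1,\qquad 1<v\le1+u,\qquad v\Big(1-\frac1{\alpha^*}\Big)\le u.$$
Take $P_1=[s^u]$ and $P_2=[s^{1+u}]$ with weights $s$ and $1-s$, and take $Q=[s^v]$. As $s\to0$,
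$$D_{\alpha^*}(P_1\|Q)=O(1),\qquad D(Q\|P_1)=o(1),$$
$$D_\infty(P_2\|Q)=O(s^v),\qquad D(Q\|P_2)=O(s^v\log(1/s)).$$
By monotonicity in the order, the right side of (1) is $O(s)$.

Now choose $\alpha\in(1+u,\alpha^*)$, so that $c=m_0([\alpha,\infty])>0$. The first coordinate of $\bar P$ is at most $2s^{1+u}$. By (8), the left side of (1) is at least
$$sc\Big(\Big(1-\frac u{\alpha-1}\Big)\log\frac1s-\log2\Big).$$
This is not $O(s)$. Hence $m_0$ is also supported on $[1/2,1]$, and $d$ is convex in its second argument.

*Reversed orders near one.* Suppose $\int\frac{\alpha}{1-\alpha}\,m_1(d\alpha)=\infty$, where the integrand is infinite at $\alpha=1$. Take $P_1=[\eta]$ and $P_2=[1/2]$ with equal weights. As $\eta\to0$,
$$D_\alpha(\bar P\|P_1)\to\frac\alpha{1-\alpha}\log\frac43 .$$
By Fatou's lemma, $d(P_1,\bar P)\to\infty$.

Fix $0<\theta<1/C$ and let $Q=(1-\theta)P_1+\theta\bar P$. Convexity gives $d(P_1,Q)\le\theta\,d(P_1,\bar P)$, while $d(P_2,Q)$ remains bounded. This contradicts (1).

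The integral is therefore finite. The identity $D_\alpha(Q\|P)=\frac\alpha{1-\alpha}D_{1-\alpha}(P\|Q)$ now turns the second term of (3) into a mixture of forward orders in $(0,1/2]$ with finite total weight. ■

The proof applies to every representation (3). In particular, reversed information divergence and all Rényi divergences of order above one have infinite price.

## IV. THE BOTTLENECK EQUATION

Using the mean costs at most a shift of $\lambda$ by one. The corresponding pair of orders, $\alpha$ and $1/(2-\alpha)$, also occurs in the comparison of optimized and non-optimized conditional Rényi entropies [12]. We claim no novelty for the following version.

*Lemma 3:* For every $\lambda\in(0,\infty]$,
$$\sum_j s_jK_\lambda(P_j,\bar P)\le\sum_j s_jK_{\lambda+1}(P_j,Q).$$

*Proof:* For $\lambda=\infty$ this follows from the compensation equality [13]. Otherwise, let $V_j$ attain (4) for $K_{\lambda+1}(P_j,Q)$, and put $\bar V=\sum_j s_jV_j$. The compensation equality and joint convexity give
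$$\begin{aligned}
\sum_j s_jD(V_j\|\bar P)&=\sum_j s_jD(V_j\|\bar V)+D(\bar V\|\bar P)\\
&\le\sum_j s_jD(V_j\|Q)+\sum_j s_jD(V_j\|P_j).
\end{aligned}$$
Add $\lambda\sum_j s_jD(V_j\|P_j)$ to both sides and use (4). ■

The main point of the next proof is that a single source exhibits the full shift for all orders at once, whatever encoder is used.

*Theorem 4:* For every nonzero finite measure $\mu$ on $(0,\infty]$,
$$\boxed{\ \Gamma(d_\mu)=\sup_{t\ge1}\frac{|\mu|+F_\mu(t-1)}{F_\mu(t)}\ } \tag{9}$$
and this number is finite. For every fixed $R\ge0$, it is also the supremum of $\Delta^*(R)/\Delta(R)$ over all finite sources with $\Delta(R)>0$.

*Proof:* Write $F=F_\mu$ and $G(t)=\int\min(\lambda+1,t)\,\mu(d\lambda)$. For $t\ge1$ we have $G(t)=|\mu|+F(t-1)$. For $t\le1$, concavity gives
$$\frac{G(t)}{F(t)}=\frac{|\mu|\,t}{F(t)}\le\frac{G(1)}{F(1)}.$$
Thus the right side of (9) equals $S=\sup_{t>0}G(t)/F(t)$, and $S\le1+|\mu|/F(1)$.

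Put $\kappa=\sum_j s_j\kappa_{P_j,Q}$. Lemma 3, (5) and (6) give
$$\sum_j s_jd_\mu(P_j,\bar P)\le\int G\,d\kappa\le S\int F\,d\kappa=S\sum_j s_jd_\mu(P_j,Q).$$
Hence $\Gamma(d_\mu)\le S$.

*The source.* Fix $t\ge1$ and $R\ge0$. For a large integer $M$, put
$$\ell=\frac{\log M}{t},\qquad N=\lceil Me^{-\ell}\rceil,\qquad \eta=\frac N{M+N},\qquad \xi=e^{-\ell^2}.$$
Then $N\le M$ and $e^{-\ell}/2\le\eta\le2e^{-\ell}$.

The output alphabet consists of $M$ private letters and $N$ common letters. Let $U_1$ and $U_2$ be the uniform distributions on these two sets. Let $X$ be uniform on the private letters, and set
$$\Phi(x)=(1-\eta)\big((1-\xi)\delta_x+\xi U_1\big)+\eta U_2 .$$

*A good reconstruction.* Let $Q=(U_1+U_2)/2$. Every letter has $Q$-probability at least $1/(2M)$, so
$$K_\lambda(\Phi(x),Q)\le D(\Phi(x)\|Q)\le t\ell+\log2 .$$
Choosing $V=U_2$ in (4) gives the second bound $\lambda\log(1/\eta)+\log2$. Together these yield
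$$K_\lambda(\Phi(x),Q)\le(\ell+\log2)\min(\lambda,t)+\log2 .$$
A constant encoder therefore shows that
$$\Delta(R)\le\ell F(t)+O(1). \tag{10}$$

*The posterior mean.* Consider any encoder with $I(X;\hat X)\le R$. Let $\pi$ be the posterior probability of the realized $X$ given the realized $\hat X$, and put $J=\log(M\pi)$. Then $E[J]\le R$ and $E[e^{-J}]\le1$, so $E[J_+]\le R+1$. With probability at least $1-(R+1)/\sqrt\ell$, we thus have $\pi\le e^{\sqrt\ell-t\ell}$.

On this event, split the output alphabet into the letter $X$, the common letters and the remaining letters. The posterior mean gives the first part probability at most $\pi+\xi$. Both $\Phi(X)$ and the posterior mean give the second part probability $\eta$. Under $\Phi(X)$, the third part has probability at most $\xi$.

Hölder's inequality on each part gives, for $0<\lambda<\infty$,
$$K_\lambda(\Phi(X),P_{Y|\hat X})\ge k_\ell(\lambda),$$
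where
$$k_\ell(\lambda)=-(1+\lambda)\log\Big[\big(e^{\sqrt\ell-t\ell}+\xi\big)^{\frac1{1+\lambda}}+2e^{-\ell}+\xi^{\frac\lambda{1+\lambda}}\Big].$$
Since $K_\infty\ge K_t$, we may put $k_\ell(\infty)=k_\ell(t)$. For every $\lambda\in(0,\infty]$ we then have $k_\ell(\lambda)/\ell\to\min(\lambda+1,t)$ as $M\to\infty$.

These bounds do not depend on the encoder, so
$$\Delta^*(R)\ge\Big(1-\frac{R+1}{\sqrt\ell}\Big)\int\max(k_\ell,0)\,d\mu .$$
Fatou's lemma gives $\liminf\Delta^*(R)/\ell\ge G(t)$. In particular $\Delta(R)>0$ for large $M$, by (2). Combining this with (10),
$$\liminf_{M\to\infty}\frac{\Delta^*(R)}{\Delta(R)}\ge\frac{G(t)}{F(t)} .$$
Take the supremum over $t\ge1$ and use (2). ■

For example, the Rényi divergence of order $\alpha\in(0,1]$ has price exactly $1/\alpha$. The sum $D+D_{1/2}$ has price $4/3$.

*Remark 5:* No other decoder that sees only $P_{Y|\hat X}$ has a smaller worst-case ratio. In the example, $Y$ has the uniform distribution $U$. Suppose that at rate zero a decoder outputs $\psi(U)$. By convexity, the average of $d_\mu(\sigma\Phi(x),\psi(U))$ over all permutations $\sigma$ of the output alphabet is at least $d_\mu(\Phi(x),U)$. On some relabelling of the source, this decoder therefore does at least as badly as the mean.

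## V. STABILITY

We now determine how far from information divergence a divergence of given price can be. To fix the unit, call $d$ *normalized* if
$$\lim_{\eta\to0}d([\eta],[1/2])=\log2 .$$
This is the one-bit normalization used in [14], and by (7) it means $|\mu|=1$ for $d=d_\mu$. Let $\mathcal D_C$ be the set of normalized, additive and monotone divergence measures of price at most $C$.

*Theorem 6:* Let $1<C<\infty$ and $\rho=1/C$. For all $P$ and $Q$,
$$\max_{d\in\mathcal D_C}d(P,Q)=D(P\|Q),$$
$$\boxed{\ \inf_{d\in\mathcal D_C}d(P,Q)=(1-\rho)\sum_{k=1}^\infty\rho^k\,D_{\frac k{k+1}}(P\|Q).\ } \tag{11}$$

*Proof:* By Theorem 2, each $d\in\mathcal D_C$ is $d_\mu$ for a probability measure $\mu$. Hence $d\le D$, and $D$ itself belongs to $\mathcal D_C$.

Let $\nu$ give mass $(1-\rho)\rho^k$ to each integer $k\ge1$, so that the right side of (11) is $d_\nu(P,Q)$. The function $F_\nu$ is linear between consecutive integers, and
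$$F_\nu(k)=\rho+\rho^2+\dots+\rho^k .$$
Theorem 4 gives $F_\mu(k)\ge\rho\,(1+F_\mu(k-1))$. Induction from $F_\mu(0)=0$ yields $F_\mu(k)\ge F_\nu(k)$ at all integers. Since $F_\mu$ is concave, $F_\mu\ge F_\nu$ everywhere. By (6), $d\ge d_\nu$.

For the converse, consider the probability measures $\mu_\theta=\nu+(1-\rho)\delta_\theta$ with $\theta>0$. For $t\ge1$ we have
$$1+F_\nu(t-1)=C\,F_\nu(t),$$
because this holds at the integers and both sides are linear in between. Also $\min(\theta,t-1)\le C\min(\theta,t)$. Thus (9) shows that $d_{\mu_\theta}\in\mathcal D_C$. Finally,
$$d_{\mu_\theta}=d_\nu+(1-\rho)K_\theta\to d_\nu\qquad(\theta\to0).\quad ■$$

For $C=1$ the same induction gives $F_\mu(t)=t$, which recovers the uniqueness of information divergence. The rate of approach to this case contains a logarithm.

*Corollary 7:* Let $1<C<\infty$ and $\varepsilon=1-1/C$.

(a) Suppose $P\le e^LQ$ coordinatewise and $x=\varepsilon(1+L)\le1$. Then every $d\in\mathcal D_C$ satisfies
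$$\Big(1-x\log\frac ex\Big)D(P\|Q)\le d(P,Q)\le D(P\|Q).$$

(b) For every fixed pair $P\ne Q$, as $\varepsilon\to0$,
$$\sup_{d\in\mathcal D_C}\big(D(P\|Q)-d(P,Q)\big)=\frac12\operatorname{Var}_P\Big(\log\frac pq\Big)\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).$$

*Proof:* By Theorem 6, the supremum in (b) equals
$$\sum_{k\ge0}\varepsilon\rho^k\big(D(P\|Q)-K_k(P,Q)\big). \tag{12}$$

For $k\ge1$, put $\delta=1/(k+1)$ and $\alpha=1-\delta$. Define
$$f_\alpha(z)=\frac{\alpha z+\delta-z^\alpha}{\delta},\qquad f_1(z)=z\log z-z+1 .$$
Both functions vanish at 1 together with their derivatives, and $f_\alpha''(z)=\alpha z^{-\delta}f_1''(z)$. Hence $f_\alpha\ge\alpha e^{-\delta L}f_1$ on $(0,e^L]$. Since $-\log u\ge1-u$,
$$K_k(P,Q)\ge\sum_y q_yf_\alpha(p_y/q_y)\ge\alpha e^{-\delta L}D(P\|Q).$$
It follows that $D-K_k\le\min\big(1,\frac{1+L}{k+1}\big)D$, and this also holds for $k=0$.

The function $u\mapsto\varepsilon\rho^{\lfloor u\rfloor}$ is a probability density on $[0,\infty)$ bounded by $\varepsilon$. Since $\min(1,(1+L)/u)$ is nonincreasing, (12) is at most
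$$D(P\|Q)\,\varepsilon\int_0^{1/\varepsilon}\min\Big(1,\frac{1+L}u\Big)du=D(P\|Q)\,x\log\frac ex .$$
This proves (a).

For (b), Taylor expansion at order one gives
$$D-K_k=\frac{\operatorname{Var}_P(\log p/q)}{2(k+1)}+O\big((k+1)^{-2}\big).$$
Insert this in (12) and use $\sum_{k\ge0}\rho^k/(k+1)=\rho^{-1}\log(1/\varepsilon)$. ■

No bound like (a) holds uniformly in $L$. Indeed, $D_{1/C}$ belongs to $\mathcal D_C$, and its ratio to $D$ can be arbitrarily small.

## VI. APPROXIMATE ADDITIVITY

Allowing constant factors in additivity and data processing as well produces no essentially new divergences.

We use the sandwich theorem for preordered commutative semigroups [15]. It states that if $\omega$ is superadditive, $\phi$ is subadditive and monotone, both are real and vanish at the neutral element, and $\omega\le\phi$, then some additive monotone function lies between them.

*Theorem 8:* Let $d$ be a nonzero divergence measure of finite price. Suppose that, for some $A\ge1$, we have $d(E)\le A\,d(E')$ whenever $E\preceq E'$, and
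$$A^{-1}\sum_i d(E_i)\le d\Big(\prod_iE_i\Big)\le A\sum_i d(E_i)$$
for all finite families of pairs. Then $d\le d_\mu\le A^3d$ for some finite measure $\mu$ on $(0,\infty]$.

*Proof:* Pairs modulo relabelling form a preordered commutative semigroup under products. Define
$$\omega(E)=\sup\Big\{\sum_i d(E_i):\prod_iE_i\preceq E\Big\},$$
$$\phi(E)=A^3\inf\Big\{\sum_j d(E_j'):E\preceq\prod_jE_j'\Big\}.$$
Then $\omega$ is superadditive, and $\phi$ is subadditive and monotone. The hypotheses give $d\le\omega\le\phi\le A^3d$.

The sandwich theorem provides an additive monotone $d'$ with $d\le d'\le A^3d$. Its price is at most $A^3\Gamma(d)$, so Theorem 2 applies. ■

Conversely, any divergence measure within constant factors of some $d_\mu$ satisfies the hypotheses for some $A$.

By (6) and (7), $d_\mu$ and $d_{\mu'}$ are within constant factors of each other exactly when $F_\mu$ and $F_{\mu'}$ are. The classes are thus indexed by the growth of a concave function. Bounded growth corresponds to $D_{1/2}$, and linear growth to information divergence.

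## VII. $f$-DIVERGENCES

Theorem 5 of [1] does not assume additivity. It concerns the $f$-divergences
$$D_f(P,Q)=\sum_y q_yf(p_y/q_y).$$
Let $f$ be convex on $(0,\infty)$ and differentiable at 1, with $f(1)=0$. Subtracting a multiple of $z-1$, we may assume $f'(1)=0$. In this class, a price close to one no longer forces an upper bound by a multiple of information divergence. The permitted growth is measured by
$$\tau(f)=\limsup_{z\to\infty}\frac{\big(\log^+(f(z)/z)\big)^2}{2\log z}.$$

*Theorem 9:* For every such $f$ we have $\Gamma(D_f)\ge e^{\tau(f)}$. For every $C\in(1,\infty)$ there is such an $f$ with $\Gamma(D_f)=e^{\tau(f)}=C$.

*Proof:* First, $\Gamma(D_f)\le C$ if and only if
$$E[f(Z)]\le C\,E[qf(Z/q)] \tag{13}$$
for all $q>0$ and all positive, finitely valued $Z$ with $E[Z]=1$. To deduce (1), let $Z$ equal $P_j(y)/\bar P(y)$ with probability $s_j$ and let $q=Q(y)/\bar P(y)$. Then multiply (13) by $\bar P(y)$ and sum over $y$. To deduce (13), apply (1) to $P_j=[\eta z_j]$ and $Q=[\eta q]$, divide by $\eta$, and let $\eta\to0$. The second letter contributes $o(\eta)$, because $f'(1)=0$.

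*The lower bound.* Assume (13) with $C<\infty$. Let $Z$ be uniform on $\{\eta,2-\eta\}$, with $\eta<q<1/C$. Since $f$ is nonincreasing on $(0,1]$,
$$(1-Cq)f(\eta)\le Cq\,f\big((2-\eta)/q\big).$$
Thus $f(0+)$ is finite, and by continuity $Z$ may take the value 0 in (13).

Put $b=\max(f(0+),1)$ and $g(u)=e^{-u}f(e^u)$. Let $Z=e^u$ with probability $e^{-u}$ and $Z=0$ otherwise, and take $q=e^v$. Then
$$g(u)\le C\,g(u-v)+Cb\,e^v,\qquad 0\le v\le u. \tag{14}$$
In particular, $g(u)\le Cb\,e^u$.

Fix $C'>C$ and put $c=\log\big(Cb/(1-C/C')\big)$. Whenever $v=\log g(u)-c$ is nonnegative, it is less than $u$, and (14) gives
$$g(u-v)\ge g(u)/C' .$$
Start from a point $u$ with $H=\log g(u)-c>0$ and repeat this step. Step $j=0,1,\dots$ has length at least $H-j\log C'$ as long as that number is nonnegative, and we never leave $[0,\infty)$. Therefore
$$u\ge\sum_{j\ge0}(H-j\log C')_+\ge\frac{H^2}{2\log C'} .$$
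Hence $\tau(f)\le\log C'$, and we let $C'\downarrow C$.

*The example.* Put $a=\sqrt{2\log C}$ and $W(u)=\exp(a\sqrt{u_+})$. For $u,v\ge0$,
$$W(u)\le C\,W(u-v)+e^{a^2/4+v}. \tag{15}$$
If $v\ge a\sqrt u-a^2/4$, the last term alone suffices. Otherwise $u-v>(\sqrt u-a/2)^2$, so $W(u-v)\ge e^{-a^2/2}W(u)=W(u)/C$.

Define
$$h(z)=z\big(W(\log z)-e^a\big)_+ .$$
This function vanishes for $z\le e$, and $h(z)/z$ is nondecreasing. It is convex, because $W'+W''>0$ on $[1,\infty)$ and its right derivative at $e$ is positive.

Let $f=f_1+\eta h$, with $f_1(z)=z\log z-z+1$ and $\eta>0$. Then $\tau(f)=a^2/2=\log C$. We claim that, for sufficiently small $\eta$ and all $z,q>0$,
$$\eta h(z)-C\eta\,q\,h(z/q)\le Cz(q-1-\log q)+(C-1)f_1(z). \tag{16}$$
If $q\le1$ or $z\le e$, the left side is nonpositive and the right side is nonnegative. Otherwise write $z=e^u$ and $q=e^v$, with $u>1$ and $v>0$, and divide by $z$. By (15), the left side becomes at most
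$$\eta\big(e^{a^2/4+v}+(C-1)e^a\big)\le\eta c_1e^v .$$
The right side becomes at least
$$C(e^v-1-v)+(C-1)/e\ge c_2e^v .$$
Here $c_1,c_2>0$ depend only on $C$. So (16) holds with $\eta=c_2/c_1$.

Finally,
$$E[qf_1(Z/q)]=E[f_1(Z)]+q-1-\log q .$$
Taking expectations in (16) and adding $E[f_1(Z)]$ to both sides gives (13). Thus $\Gamma(D_f)\le C$, and the lower bound gives equality. ■

## VIII. CONCLUSION

The table summarizes the cost of imposing the bottleneck equation.

| Divergence measure | Price |
|---|---|
| Information divergence | $1$ |
| Rényi divergence of order $\alpha\in(0,1)$ | $1/\alpha$ |
| Mixture of orders in $(0,1]$ with finite total weight | Formula (9) |
| Any other nonzero additive monotone divergence | $\infty$, already on binary alphabets |
| $f$-divergence, $f$ differentiable at 1 | At least $e^{\tau(f)}$, and this bound is sharp |

The uniqueness found in [1] fails as soon as the mean may lose any factor $C>1$. Under additivity, data processing and normalization, Theorem 6 gives the exact pointwise extent of that failure. The examples in Theorem 4 use growing alphabets, and we have not determined the price for prescribed alphabet sizes.
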